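\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Algo}[1]{\textsc{#1}}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\tr}{tr}

\title{A Short Regret Analysis for Contextual Dueling Bandits\\ under Linear Stochastic Transitivity Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit regret minimization for contextual dueling bandits whose feedback follows a linear stochastic transitivity model. The main theorem of Bengs, Saha and H\"ullermeier (2022) bounds the expected average regret of their algorithm \Algo{CoLSTIM} by $O(d\sqrt T\log T)$, where $d$ is the dimension and $T$ the horizon. We give a short, self-contained proof with the original tuning, and we deduce their $\tilde O(\sqrt{dT})$ corollary. The earlier proof imports a consistency result and a confidence bound from the theory of generalized linear bandits. We replace both by one inequality on the boundary of an ellipsoid, obtained from Hoeffding's lemma and a Gaussian integral. The earlier proof also uses conditions on the initial design and on the estimator that its statement omits. We state them, and show that the printed hypotheses alone are insufficient. Finally, we give a short proof of the accompanying lower bound for the weak regret.
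\end{abstract}

\section{Introduction}

In a \emph{multi-armed bandit} problem, a learner repeatedly chooses among arms and learns about an arm only by trying it. In the \emph{contextual} version, the value of an arm depends on features that change from round to round. In the \emph{dueling} version, the learner chooses two arms and sees only which of them wins a noisy comparison. \citet{BSH22} combine the two versions by means of \emph{linear stochastic transitivity} (LST) models and propose the algorithm \Algo{CoLSTIM}.

The difficult part of its analysis is to control an unregularized likelihood estimator on adaptively collected data, when the likelihood is known to be curved only near the true parameter. \citet{BSH22} import this part from \citet{VMDK20}. The argument, developed by \citet{LLZ17} and \citet{KZSLGB20}, makes two passes. First, the self-normalized martingale inequality of \citet{APS11} and an inverse mapping lemma of \citet{CHY99} place the estimator within Euclidean distance one of the truth. Second, a mean-value Hessian is inverted on that event, and the martingale inequality is used again to obtain a confidence ellipsoid. Our observation is that the first pass can be skipped. By concavity, it is enough to know the sign of the outward derivative of the log-likelihood on the boundary of the \emph{final} ellipsoid, and there the curvature bound holds automatically.

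\subsection*{Our Contributions}

\noindent\textbf{(1). A short proof of the regret bound:}
We prove Theorem~3.2 and Corollary~3.3 of \citet{BSH22}, with the hypotheses made precise as in (2), from a single lemma. The lemma is proved in two paragraphs. No consistency step, inverse mapping lemma, Hessian or stopping time occurs. All hyperparameters are unchanged, the constants are explicit, and the Lipschitz assumption on the derivative of the comparison function is dropped.

\smallskip
\noindent\textbf{(2). Explicit hypotheses:}
The original proof begins by asserting that the initial Gram matrix is large, and it treats the estimator as a root of the score equation. Neither follows from the printed hypotheses, and the theorem is false if read literally. Our bound holds for every initialization, with one term for the probability that the initial Gram matrix is too small. That term is zero under the original assertion.

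\smallskip
\noindent\textbf{(3). A short proof of the lower bound:}
We obtain the weak regret bounds of their Theorem~3.1 for all $d\ge2$ by counting pairs of wrongly guessed coordinates.

\paragraph{Outline.}
Section~\ref{sec:lst} recalls the feedback model. Section~\ref{sec:cdb} describes the problem and the algorithm and states the results, numbered as in \citet{BSH22}. Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:conclusion} concludes. The proofs follow in the appendices. The entire proof of the main theorem is in Appendix~\ref{app:upper}.

\paragraph{Notation.}
Let $[n]=\{1,\dots,n\}$. The Euclidean norm is $\|\cdot\|$, and $\|x\|_A^2=x^\top Ax$. The identity matrix is $I$, the smallest eigenvalue of $A$ is $\lambda_{\min}(A)$, and $A\succeq B$ means that $A-B$ is positive semi-definite. Logarithms are natural.

\section{Linear Stochastic Transitivity}\label{sec:lst}

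An LST model assigns a utility $u_i$ to each alternative, and $i$ beats $j$ with probability $F(u_i-u_j)$. The \emph{comparison function} $F$ is a symmetric cumulative distribution function. The logistic distribution gives the Bradley--Terry--Luce (BTL) model, and the Gaussian distribution gives the Thurstone--Mosteller model.

\paragraph{Context Information.}
In the contextualized (CoLST) model, alternative $i$ has a feature vector $x_i\in\R^d$ and utility $\ip{x_i}{\theta^*}$. A comparison depends only on the \emph{contrast} $z=x_i-x_j$. Given contrasts $z_s$ and outcomes $Y_s\in\{0,1\}$ for $s<t$, the log-likelihood in exponential family form and its gradient are
\begin{equation}\label{eq:L}
L_t(\theta)=\sum_{s<t}\Big(Y_s\ip{z_s}{\theta}-\tilde F(\ip{z_s}{\theta})\Big),
\qquad
\nabla L_t(\theta)=\sum_{s<t}\big(Y_s-F(\ip{z_s}{\theta})\big)z_s ,
\end{equation}
where $\tilde F'=F$. Since $F$ is nondecreasing, $L_t$ is concave. For the BTL model it is the exact log-likelihood, and for other $F$ it is a quasi-likelihood.

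\section{Contextual Dueling Bandits}\label{sec:cdb}

\subsection{Problem Setting}

The function $F$ is known and $\theta^*$ is unknown. In round $t\in[T]$ the learner sees contexts $x_{t,1},\dots,x_{t,n}\in\R^d$, which may depend on earlier rounds. It chooses $(i_t,j_t)\in[n]^2$, with contrast $z_t=x_{t,i_t}-x_{t,j_t}$. It then observes $Y_t\in\{0,1\}$, whose mean given everything so far is $F(\ip{z_t}{\theta^*})$. With $u_{t,i}=\ip{x_{t,i}}{\theta^*}$, the average and the weak regret of the round are
\[
r_t^a=\max_i u_{t,i}-\tfrac12(u_{t,i_t}+u_{t,j_t}),
\qquad
r_t^w=\max_i u_{t,i}-\max(u_{t,i_t},u_{t,j_t}).
\]
Their sums over $t\in[T]$ are $R_T^a$ and $R_T^w$, and $R_T^w\le R_T^a$. The following lower bound is proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $T\ge d\ge2$. For every learner and each of the following statements, there is a BTL instance with $\|\theta^*\|\le1$ for which the statement holds.
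\begin{itemize}
\item[(i)] All $\|x_{t,i}\|_\infty\le1$, and $\E R_T^w\ge d\sqrt T/32$.
\item[(ii)] All $\|x_{t,i}\|\le1$, and $\E R_T^w\ge\sqrt{dT}/32$.
\end{itemize}
If $T\ge d^2/64$, the bound in (ii) improves to $d\sqrt T/32$.
\end{theorem}

The restriction $d\ge2$ is necessary. For $d=1$, playing the largest context against the smallest gives zero weak regret.

\subsection{CoLST Imitator}

Algorithm~\ref{alg} restates \Algo{CoLSTIM}. It uses the Gram matrix and the estimator
\begin{equation}\label{eq:est}
M_t=\sum_{s<t}z_sz_s^\top,
\qquad
\hat\theta_t\in\argmax_{\theta\in\Theta}L_t(\theta),
\end{equation}
where $\Theta$ is any closed convex set containing $\theta^*$. The choice $\Theta=\R^d$ gives the score equation $\nabla L_t(\hat\theta_t)=0$ of \citet{BSH22}, and compact $\Theta$ gives the constrained variant. Ties are broken arbitrarily. If $M_t$ is singular or $\hat\theta_t$ does not exist, any pair may be played.

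\begin{algorithm}[ht]
\caption{\Algo{CoLSTIM} \citep{BSH22}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\tau$, $c_1$, $C_{\rm thresh}$, probabilities $(p_t)$, a distribution $G$ on $\R$
\STATE Explore for $\tau$ rounds
\FOR{$t=\tau+1,\dots,T$}
\STATE Draw $B_t\sim\mathrm{Ber}(p_t)$
\STATE Draw $\epsilon_{t,1},\dots,\epsilon_{t,n}\sim G$, independent if $B_t=1$ and all equal if $B_t=0$
\STATE Clip each $\epsilon_{t,i}$ to $[-C_{\rm thresh},C_{\rm thresh}]$
\STATE $i_t\in\argmax_i\ \ip{x_{t,i}}{\hat\theta_t}+\epsilon_{t,i}\|x_{t,i}\|_{M_t^{-1}}$
\STATE $j_t\in\argmax_j\ \ip{x_{t,j}-x_{t,i_t}}{\hat\theta_t}+c_1\|x_{t,j}-x_{t,i_t}\|_{M_t^{-1}}$
\STATE Play $(i_t,j_t)$ and observe $Y_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsubsection{Near-optimality}

Fix $\rho>0$. We use two assumptions.
\begin{itemize}
\item[\textbf{(A1$'$)}] The exploration rounds are of one of two kinds.
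\begin{itemize}
\item[(a)] \emph{Cyclic:} they cycle through contrasts $b_1,\dots,b_d$ with $\sum_kb_kb_k^\top\succeq\rho I$.
\item[(b)] \emph{Random:} $z_1,\dots,z_\tau$ are independent and $\E z_sz_s^\top\succeq(2\rho/d)I$. This holds if the two arms are drawn independently and the context of each has covariance at least $(\rho/d)I$.
\end{itemize}
\item[\textbf{(A2$'$)}] All $\|x_{t,i}\|\le1$, $\|\theta^*\|\le1$, $F$ is differentiable, and
\[
\mu:=\inf\{F'(\ip{z}{\theta}):\|z\|\le2,\ \|\theta-\theta^*\|\le1\}>0 .
\]
\end{itemize}

\begin{theorem}\label{thm:main}
Assume \textup{(A2$'$)} and $T\ge2d$. Run \Algo{CoLSTIM} with any $G$, any $0<C_{\rm thresh}<c_2\le c_1$, and
\begin{gather*}
c_1=\frac1{2\mu}\sqrt{d\log(T/d)+2\log T},
\qquad
\tau=\Big\lceil d+\max\Big\{\frac{d^2\log T}{\mu^2\rho},\frac d\rho\Big\}\Big\rceil,\\
p_t=\min\Big\{1,\ \frac{\sqrt{2d}}{2\sqrt{t-\tau}}\,(3c_1+c_2)\sqrt{\log(2T/d)}\Big\}.
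\end{gather*}
Let $q=\prob(\lambda_{\min}(M_{\tau+1})<c_1^2)$ if $\tau<T$, and $q=0$ otherwise. Then, for any exploration rule,
\begin{equation}\label{eq:main}
\E R_T^a\le2\min(\tau,T)+2qT+6+\frac{17}{\mu}\,d\sqrt T\log T .
\end{equation}
Under \textup{(A1$'$)} we have $q\le1/T$, and hence $\E R_T^a=O(d\sqrt T\log T)$ with a constant depending only on $\mu$ and $\rho$.
\end{theorem}

The case $T<2d$ is trivial, because then $R_T^a\le2T<4d$. By the last statement of Theorem~\ref{thm:lower}, the order $d\sqrt T$ cannot be improved.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:main}, suppose that $q\le1/T$ and $\sum_{t=\tau+1}^T\lambda_{\min}^{-1/2}(M_t)\le c\sqrt T$ for a constant $c>0$. Then
\[
\E R_T^a\le4\tau+8+\frac{68c}{\mu}\sqrt{dT}\log T .
\]
\end{corollary}

This is the $O(\sqrt{dT}\log T)$ bound of \citet{BSH22}, who likewise count $\tau$, which is logarithmic in $T$, as a lower-order term. The proof shows that the hypothesis forces $c\ge\sqrt d/4$ once $T>2\tau$, so the gain in dimension is only apparent.

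\subsubsection{Comparison with the Original Statement}

Theorem~\ref{thm:main} departs from the printed hypotheses in two places. In both, it asks for no more than the original proof uses.

\paragraph{Initialization.}
The original assumption (A1) requires $\sum_kb_kb_k^\top\succeq\rho I$ for some \emph{contexts} $b_k$, and the initial pairs are chosen at random. The original proof infers that $\lambda_{\min}(M_{\tau+1})\ge\max(1,4c_1^2)$. This assertion gives $q=0$, so Theorem~\ref{thm:main} covers every case in which it holds. It does not follow from (A1), however, because $M_t$ is built from \emph{contrasts}. Under (A1) alone the regret can be linear (Appendix~\ref{app:init}). Assumption (A1$'$) is the counterpart of (A1) for contrasts.

\paragraph{Estimator.}
\citet{BSH22} offer two estimators as interchangeable: the root of the score equation, and the maximizer of the exact likelihood over a compact set. The results they import concern the first, which we cover for every $F$. For the second, the theorem fails for general compact sets (Appendix~\ref{app:convex}). We cover it for convex sets in the BTL model. For other $F$ the exact likelihood differs from \eqref{eq:L}, and neither their proof nor ours treats its maximizer.

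\section{Related Work}\label{sec:related}

The closest earlier argument is that of \citet{KZSLGB20}, which corrects the consistency step of \citet{LLZ17} for adaptive designs. It reaches the same radius $c_1$ under the same eigenvalue threshold, by the two passes described in the introduction. Cyclic exploration appears there and in \citet{VMDK20}. Later work on dueling bandits analyzes other algorithms, based on regularized estimators \citep{DHG25,VDLJL25} or on posterior sampling \citep{LZG24}. We know of no other proof of the bound for \Algo{CoLSTIM} itself. Likelihood-based confidence sets for generalized linear models are developed by \citet{LYJ24} and \citet{CFKN25}. Here, by contrast, the algorithm prescribes both the ellipsoid and its radius.

The ingredients of our lemma are classical. Integrating an exponential moment bound against a Gaussian is the method of mixtures \citep{dlPKL04,APS11}; see also \citet[Chapter~20]{LS20}. We need it only at a fixed time. Locating the maximizer of a concave function from its behavior on a boundary is standard in statistics \citep{FK85,HP93}. Our contribution is to combine the two on the final ellipsoid, so that existence, localization and the exact radius $c_1$ come from one inequality. The per-round inequality \eqref{eq:round} condenses the one of \citet{BSH22}, and \eqref{eq:potential} is the usual elliptical potential bound \citep{APS11}. We prove both for completeness.

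Our lower bound is a two-coordinate version of the hypercube argument for linear bandits \citep[Chapter~24]{LS20}, on the instances of \citet{BSH22} up to scaling. Their proof compares two measures on an event defined through the better of the two chosen arms, which itself changes with $\theta^*$. Counting pairs of coordinates avoids this difficulty. For the average regret, the $\Omega(d\sqrt T)$ bound in the Euclidean ball appears in \citet{LZG24}.

\section{Conclusion and Future Work}\label{sec:conclusion}

The regret bound for \Algo{CoLSTIM} rests on one exponential moment, the concavity of the likelihood and a telescoping determinant. We have not treated the stage-wise variant \Algo{Sup-CoLSTIM}, which needs confidence bounds in individual directions. It would also be interesting to know whether the radius $c_1$ suffices for the exact maximum likelihood estimator over a convex set when $F$ is not logistic.

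\appendix

\section{List of Symbols}

\begin{center}
\begin{tabular}{ll}
\hline
$n,\ d,\ T$ & number of arms, dimension, horizon\\
$x_{t,i},\ u_{t,i}$ & context and utility of arm $i$ in round $t$\\
$z_t,\ Y_t$ & contrast of the pair played in round $t$, and the outcome\\
$F,\ \mu$ & comparison function, and its least slope near $\theta^*$\\
$L_t,\ M_t,\ \hat\theta_t$ & log-likelihood, Gram matrix and estimator; see \eqref{eq:L} and \eqref{eq:est}\\
$\tau,\ c_1$ & exploration length and confidence radius\\
$B_t,\ p_t$ & indicator and probability of independent perturbations\\
$q$ & probability that $\lambda_{\min}(M_{\tau+1})<c_1^2$\\
\hline
\end{tabular}
\end{center}

\section{Lower Bound: Proof of Theorem \ref{thm:lower}}\label{app:lower}

\begin{proof}
Let $a>0$ and $0<\gamma\le1/(8\sqrt T)$. The arms are the vectors $\alpha\in\{\pm1\}^d$, with context $a\alpha$ in every round. Draw $\sigma$ uniformly from $\{\pm1\}^d$ and put $\theta^*=\gamma\sigma/a$. An arm loses $2\gamma$ in utility for each coordinate in which it differs from $\sigma$.

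Let $(\alpha,\beta)$ be the pair played in round $t$. For $k\ne l$, let $E_{kl}=\{\alpha_k\ne\sigma_k,\ \beta_l\ne\sigma_l\}$. The number of these events that occur is at most $d-1$ times the number of wrong coordinates of $\alpha$, and the same holds for $\beta$. Hence
\[
r_t^w\ge\frac{2\gamma}{d-1}\sum_{k\ne l}1_{E_{kl}} .
\]
Fix $k\ne l$. Let $\prob$ be the joint law of $\sigma$ and the interaction. Let $\prob_0$ be the law when the feedback is generated with coordinates $k$ and $l$ of $\theta^*$ set to zero. Under $\prob_0$, the pair $(\sigma_k,\sigma_l)$ is independent of $(\alpha,\beta)$, so $\prob_0(E_{kl})=1/4$.

The change of law moves the log-odds of each duel by at most $4\gamma$. Bernoulli laws with log-odds $x$ and $y$ have Kullback--Leibler divergence at most $(x-y)^2/8$, because $\log(1+e^x)$ has second derivative at most $1/4$. By the chain rule, $\mathrm{KL}(\prob_0\|\prob)\le2T\gamma^2\le1/32$. Pinsker's inequality gives
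\[
\prob(E_{kl})\ge\prob_0(E_{kl})-\sqrt{\mathrm{KL}(\prob_0\|\prob)/2}\ge1/8 .
\]
Summing over $k\ne l$ and $t$ gives $\E R_T^w\ge\gamma dT/4$ on average over $\sigma$, and hence for some $\sigma$. The three claims follow by taking $(a,\gamma)$ to be
\[
\Big(1,\frac1{8\sqrt T}\Big),\qquad
\Big(\frac1{\sqrt d},\frac1{8\sqrt{dT}}\Big),\qquad
\Big(\frac1{\sqrt d},\frac1{8\sqrt T}\Big).
\]
In each case the condition on $T$ ensures that $\|\theta^*\|=\gamma\sqrt d/a\le1$.
\end{proof}

\section{Proofs of Regret Upper Bounds for \Algo{CoLSTIM}}\label{app:upper}

We first record some elementary bounds. We have $\|z_t\|\le2$, $r_t^a\le2$ and $\tr M_t\le4T$ for $t\le T+1$. The ball $\|\theta-\theta^*\|\le1$ contains a unit vector, so $F'\ge\mu$ on $[-2,2]$. As $0\le F\le1$ and $T\ge2d$, it follows that
\begin{equation}\label{eq:const}
\mu\le\frac14
\qquad\text{and}\qquad
4\le c_1^2\le\frac{3d\log T}{4\mu^2}.
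\end{equation}
By the AM--GM inequality for the eigenvalues,
\begin{equation}\label{eq:amgm}
A\succeq0,\quad\tr A\le T\quad\Longrightarrow\quad\det A\le(T/d)^d .
\end{equation}

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor}}

We use the following lemma, which is proved in Appendix~\ref{app:lemma}.

\begin{lemma}\label{lem}
For each $t\le T$ there is an event $A_t$ of probability at least $1-e/T$ on which the following holds. If $M_t\succeq c_1^2I$, then $L_t$ attains its maximum over $\Theta$, and every maximizer satisfies $\|\hat\theta_t-\theta^*\|_{M_t}\le c_1$.
\end{lemma}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
If $\tau\ge T$, then \eqref{eq:main} is trivial. Let $\tau<T$ and work on the event $M_{\tau+1}\succeq c_1^2I$, which has probability $1-q$. Put $w_t=\|z_t\|_{M_t^{-1}}$.

Consider a round $t>\tau$ in which $A_t$ holds and $B_t=0$, and drop the index $t$. Let $(i,j)$ be the pair played, $k$ a best arm, and $g=\ip{x_j-x_i}{\hat\theta}$. By Lemma~\ref{lem}, $|\ip{z}{\hat\theta-\theta^*}|\le c_1\|z\|_{M^{-1}}$ for every $z$. All perturbations equal one number $\epsilon$ with $|\epsilon|\le c_1$. Therefore
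\begin{align*}
g&\le\epsilon\big(\|x_i\|_{M^{-1}}-\|x_j\|_{M^{-1}}\big)\le c_1w
&&\text{(choice of $i$, triangle inequality)},\\
u_k-u_i&\le\ip{x_k-x_i}{\hat\theta}+c_1\|x_k-x_i\|_{M^{-1}}\le g+c_1w
&&\text{(Lemma~\ref{lem}, choice of $j$)},\\
u_i-u_j&\le-g+c_1w
&&\text{(Lemma~\ref{lem})}.
\end{align*}
Combining these,
\begin{equation}\label{eq:round}
r^a=(u_k-u_i)+\tfrac12(u_i-u_j)\le\tfrac12(g+3c_1w)\le2c_1w .
\end{equation}

Since $M_t\succeq4I$, we have $w_t\le1$, and so $w_t^2\le2\log(1+w_t^2)$. Also $\det M_{t+1}=(1+w_t^2)\det M_t$. By telescoping and \eqref{eq:amgm},
\begin{equation}\label{eq:potential}
\sum_{t=\tau+1}^Tw_t^2\le2\log\frac{\det M_{T+1}}{\det M_{\tau+1}}\le2\log\det(M_{T+1}/4)\le2d\log T .
\end{equation}
By Cauchy--Schwarz, the rounds covered by \eqref{eq:round} cost at most $2c_1\sqrt{2dT\log T}$ in total.

Every other round costs at most $2$. The expected number of such rounds, including those after a failed initialization, is at most $\tau+qT+e+\sum_{t>\tau}p_t$. Moreover, $\sum_{t>\tau}p_t\le8c_1\sqrt{dT\log T}$, because $c_2\le c_1$, $\sum_{s\le T}s^{-1/2}\le2\sqrt T$ and $\log(2T/d)\le2\log T$. Thus
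\[
\E R_T^a\le2\tau+2qT+2e+(16+2\sqrt2)\,c_1\sqrt{dT\log T},
\]
and \eqref{eq:main} follows from \eqref{eq:const}.

It remains to bound $q$ under (A1$'$). In case (a), $\lambda_{\min}(M_{\tau+1})\ge\lfloor\tau/d\rfloor\rho\ge d\log T/\mu^2\ge c_1^2$, so $q=0$. For case (b) only, we use the matrix Chernoff bound \citep[Theorem~1.1]{Tropp12}: if $X$ is a sum of independent positive semi-definite $d\times d$ matrices of operator norm at most $K$, and $\E X\succeq mI$, then $\prob(\lambda_{\min}(X)\le m/2)\le de^{-m/(8K)}$. Take $X=M_{\tau+1}$, $K=4$ and $m=2d\log T/\mu^2$. By \eqref{eq:const}, $m/2\ge c_1^2$ and $m\ge32d\log T$, so $q\le dT^{-d}\le1/T$. Finally, $\min(\tau,T)\le\sqrt{\tau T}=O(d\sqrt{T\log T})$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor}]
If $T\le2\tau$, then $R_T^a\le4\tau$. Otherwise, since $\lambda_{\min}(M_t)\le4T/d$, the hypothesis gives $c\sqrt T\ge(T/2)\sqrt{d/(4T)}$. Hence $d\le4c\sqrt d$, and we substitute this into \eqref{eq:main}.
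\end{proof}

\subsection{Proof of Lemma \ref{lem}}\label{app:lemma}

\begin{proof}
Put $\eta_s=Y_s-F(\ip{z_s}{\theta^*})$ and
\[
S=\sum_{s<t}\eta_sz_s,\qquad V=I+\tfrac18M_t,\qquad Q(v)=\ip{S}{v}-\|v\|_V^2 .
\]
Given $z_s$ and the past, $\eta_s$ is centered and lies in an interval of length one. By Hoeffding's lemma, $\exp(\eta_s\ip{z_s}{v}-\ip{z_s}{v}^2/8)$ has conditional mean at most one. Multiplying over $s<t$ gives $\E e^{Q(v)}\le e^{-\|v\|^2}$ for each fixed $v\in\R^d$. Integrate this over $v$. Since $Q(v)=\max Q-\|v-\frac12V^{-1}S\|_V^2$, Tonelli's theorem and the Gaussian integral give
\[
\E\big[e^{\max Q}/\sqrt{\det V}\,\big]\le1 .
\]
As $\tr V\le d+T/2\le T$, \eqref{eq:amgm} yields $\E e^{\max Q}\le(T/d)^{d/2}=e^{2\mu^2c_1^2}/T$. By Markov's inequality, the event
\[
A_t=\{\max Q<2\mu^2c_1^2-1\}
\]
has probability at least $1-e/T$.

Suppose that $A_t$ holds and $M_t\succeq c_1^2I$, and take any $v$ with $\|v\|_{M_t}=c_1$. Then $\|v\|\le1$, so $F'\ge\mu$ between $\ip{z_s}{\theta^*}$ and $\ip{z_s}{\theta^*+v}$ for every $s$. By \eqref{eq:L} and $\mu\le1/4$,
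\[
\ip{\nabla L_t(\theta^*+v)}{v}
\le\ip{S}{v}-\mu c_1^2
=\frac{Q(4\mu v)+16\mu^2\|v\|^2-2\mu^2c_1^2}{4\mu}<0 .
\]
By concavity, $L_t(\theta^*+av)<L_t(\theta^*+v)$ for all $a>1$. Since $\Theta$ is convex and contains $\theta^*$, every point of $\Theta$ outside the ellipsoid $\mathcal E=\{\theta:\|\theta-\theta^*\|_{M_t}\le c_1\}$ is strictly worse than some point of the compact set $\Theta\cap\mathcal E$. So the maximum over $\Theta$ is attained, and only in $\mathcal E$.
\end{proof}

\section{Counterexamples to the Literal Statement}

These examples explain the hypotheses of Theorem~\ref{thm:main}. They are not used in any proof above. As in the original algorithm, each exploration round plays two distinct arms.

\subsection{Spanning Contexts Do Not Suffice}\label{app:init}

If $n=d\ge2$ and the contexts are the standard basis vectors, then (A1) holds with $\rho=1$. All contrasts are orthogonal to $(1,\dots,1)$, so $M_t$ is never invertible.

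Assuming invertibility does not help. Take the BTL model with $n=d=2$, $\theta^*=(1,0)$, $\Theta$ the unit ball, and
\[
x_{t,1}=(\tfrac12,\tfrac12),\qquad x_{t,2}=(-\tfrac12,\tfrac12-\delta_t),\qquad\delta_t=10^{t-T-1}.
\]
In every round the two contexts satisfy (A1) with $\rho=1/5$, and $M_{\tau+1}$ is invertible. For $t>\tau$, the contrast $z=(1,\delta_t)$ and the vector $e_2=(0,1)$ satisfy
\[
\|z\|_{M_t^{-1}}\ge\frac{\ip{z}{e_2}}{\|e_2\|_{M_t}}\ge\frac{\delta_t}{(\sum_{s<t}\delta_s^2)^{1/2}}\ge5 .
\]
As $|\ip{z}{\hat\theta_t}|\le2$ and $c_1\ge2$, the algorithm always chooses $j_t\ne i_t$. Hence $R_T^a=T/2$.

\subsection{A Compact Parameter Set Does Not Suffice}\label{app:convex}

Take $d=1$, two arms with contexts $\pm1$, $\rho=1$, $\theta^*=0.02$ and $\Theta=\{0.02,-0.44\}$. Let $F$ be a smooth comparison function with Lipschitz derivative that equals $\frac12+\mu x$ on $[-3,3]$, where $\mu=0.01$. Then $M_{\tau+1}=4\tau$ and $c_1/\sqrt{M_{\tau+1}}\le\sqrt3/4<0.44$.

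Under the two parameters, arm $+1$ wins with probability $\pi_+=\frac12+0.04\mu$ and $\pi_-=\frac12-0.88\mu$, respectively. Let $\bar Y$ be the fraction of exploration duels that it wins. The exact log-likelihood of $0.02$ minus that of $-0.44$ is
\[
\tau\int_{\pi_-}^{\pi_+}\frac{\bar Y-p}{p(1-p)}\,dp,
\qquad\text{where }0.249\le p(1-p)\le0.25 .
\]
This is negative if $\bar Y\le y:=\frac12-0.43\mu$. The same holds for $L_{\tau+1}$, for which the denominator is $\mu$. On this event the estimate is $-0.44$, and both arm choices return $-1$, whatever the perturbations. The contrast is then zero, so the algorithm repeats this pair forever, at a cost of $0.04$ per round.

The divergence of $\mathrm{Ber}(y)$ from $\mathrm{Ber}(\pi_+)$ is at most $(0.47\mu)^2/0.498<0.444\mu^2$, and $\tau\sim\mu^{-2}\log T$. By Cram\'er's theorem, $\prob(\bar Y\le y)\ge T^{-0.45}$ for large $T$. Hence $\E R_T^a=\Omega(T^{0.55})$.

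\end{document}
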